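# Learning Large Gaussian Tree Models: Sharp Sample Thresholds, Extremal Structures and the Minimax Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of a Gaussian tree model on $d$ nodes from i.i.d. samples is studied as $d$ grows, in the regime of weak edge correlations. The sample size needed by the maximum-likelihood (Chow–Liu) algorithm is determined, with its leading constant, for every tree and every assignment of correlations. The formula reverses the ranking known for fixed $d$: the star is the easiest structure to learn and a Markov chain is the hardest. If all correlations equal $\alpha$, they need $8$ and $6+4\sqrt2$ times $\alpha^{-2}\log d$ samples respectively. Maximum likelihood is then shown not to be minimax optimal. For error probability $\delta=d^{-t}$ with $t\ge3/2$, the optimal sample size over all estimators is $(4+o(1))\alpha^{-2}\log(\lambda_d/\delta)$. Here $\lambda_d$ is the spectral radius of the edge-exchange graph on spanning trees. It lies between $d^{2.525}$ and $d^{2.831}$, whereas the corresponding quantity for Chow–Liu is $d^3$. If the error probability need only vanish, the optimal constant lies between $9.27$ and $10.94$. The lower bounds come from self-similar trees, and the upper bounds are achieved in the same order of time as Chow–Liu.

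## I. Introduction

Tree models are used when the number of variables $d$ is large and the number of samples $n$ is small. Their maximum-likelihood (ML) structure is a maximum-weight spanning tree, as Chow and Liu showed [1].

Tan, Anandkumar and Willsky [2] asked how the shape of a Gaussian tree affects the difficulty of learning it. They fixed $d$, let $n\to\infty$, and approximated the error exponent in a very noisy regime. In their analysis the star is the hardest structure and, for correlations below $0.63$, the chain is the easiest. The reason is that the single most likely error exchanges an edge for a pair at distance two.

In high dimensions $n$ is proportional to $\log d$, so the number of possible errors matters as much as the probability of each. This raises three questions. (i) Exactly how many samples does ML need for a given large tree? (ii) Which structures are extremal? (iii) Is ML the best estimator, and if not, what is the limit? We address them for weakly correlated models. In these models an edge and its competitors have nearly equal correlations, so they lie in the very noisy regime of [2].

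### A. Summary of Main Results

We give a formula for the sample size at which the error probability of Chow–Liu crosses $d^{-t}$ (Theorem 1). The tree enters only through the sizes of the cuts made by its edges. For every set of correlations, the star minimizes the formula and a chain maximizes it (Theorem 2). A uniformly random tree has constant exactly $9$, and no estimator improves on this (Proposition 4).

We then optimize over all estimators. We construct families of self-similar trees that are harder than a uniformly random tree (Theorem 6), and determine the minimax sample size for all $t\ge3/2$ (Theorem 7). Finally, we give an $O(nd^2)$-time estimator that is asymptotically as good as Chow–Liu on every model and strictly better in the worst case (Theorem 9).

The table gives sample sizes in units of $\alpha^{-2}\log d$. The case $t=0$ means vanishing error probability.

| | $t=0$ | $t\ge 3/2$ |
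|---|---|---|
| Chow–Liu, star with correlations $\alpha$ | $8$ | $4(2+t)$ |
| Chow–Liu, chain with correlations $\alpha$ | $6+4\sqrt2\approx11.66$ | $4(3+t)$ |
| New efficient estimator, worst case | at most $10.94$ | at most $4(2.831+t)$ |
| Best estimator, worst case | between $9.27$ and $10.94$ | $4(\log_d\lambda_d+t)$ |

### B. Related Work

The closest work is [2]. Its discrete counterpart [3] raises the question of whether Chow–Liu is optimal. For homogeneous Ising trees of fixed size, Tandon, Tan and Zhu [4] found the prefactor of the error probability, which is also largest for the star.

For growing $d$, sample complexity bounds that are optimal up to constant factors are known; see [5], [6] for discrete trees and [7] for Gaussian trees. The effects studied here are invisible at that precision. Chow–Liu has been improved in other settings, including large alphabets [8] and prediction under misspecification [9].

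A related literature plants a subgraph among independent edge weights. The exact recovery threshold for a Hamiltonian cycle is found in [10]. For spanning trees, [11]–[13] study the fraction of edges recovered.

Several of our tools have antecedents. We decouple correlations by passing to partial correlations, as in [14], and use Gallager's form of the union bound [15]. Our self-similar trees are a version of the regenerative trees of Pitman and Winkel [16]. The partial-fraction identity in Appendix F is the one behind Kerov's transition measure [17].

### C. Paper Outline

Section II states the problem. Sections III and IV give the threshold of Chow–Liu and its extremal structures. Section V treats the minimax limit and Section VI the efficient estimator. Section VII concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Gaussian Tree Models and ML Estimation

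Let $p=\mathcal N(0,\Sigma)$ be Markov on a spanning tree $T$ of $\{1,\dots,d\}$, with nonzero edge correlations $\rho_e$. The correlation of any two nodes is the product of the $\rho_e$ along the path joining them. We identify a tree with its edge set.

A pair of nodes *crosses* $e\in T$ if its ends lie in different components of $T-e$. The number of such pairs, including $e$, is the *cut size* $m_e$. It is the product of the two component sizes, so $d-1\le m_e\le d^2/4$.

Let $X_u\in\mathbb R^n$ hold the samples at node $u$, and put $r_{uv}=\langle X_u,X_v\rangle/(\|X_u\|\|X_v\|)$. The Chow–Liu estimate $T_{\rm CL}$ is the maximum-weight spanning tree for the weights $|r_{uv}|$.

### B. Problem Statement

All limits are as $d\to\infty$, and the model and $n$ depend on $d$. We always assume that the model is *weakly correlated*:
$$0<\alpha\le|\rho_e|\le\beta\quad(e\in T),\qquad \beta\to0. \tag{1}$$
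The convergence may be arbitrarily slow, and $\beta/\alpha$ may be unbounded.

**Definition 1 (Threshold).** Fix $t\ge0$, and let $P_n$ be an error probability with $n$ samples. A sample size $N$ is

- *sufficient at level $t$* if, for each fixed $\epsilon>0$, $P_n=o(d^{-t})$ whenever $n\ge(1+\epsilon)N$;
- *necessary at level $t$* if, for each fixed $\epsilon>0$, $P_n\ge(1-o(1))d^{-t}$ whenever $2\le n\le(1-\epsilon)N$.

It is a *threshold* if it is both.

At a threshold of level $0$, the error probability drops from one to zero. We apply the definition to $\mathbb P(T_{\rm CL}\ne T)$ and to the *minimax error* $\inf_{\hat T}\sup_p\mathbb P(\hat T\ne T)$. The supremum is over all models satisfying (1).

## III. Deriving the Sample Threshold

For $a\ge0$ and $b>0$ define
$$\Psi(a,b)=\begin{cases}2(\sqrt a+\sqrt b)^2,&a\le b,\\ 4(a+b),&a\ge b.\end{cases}$$
This function is continuous, increasing in each argument and homogeneous of degree one.

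**Theorem 1 (Threshold of the Chow–Liu Algorithm).** For every $t\ge0$ and every weakly correlated model $p$, a threshold of Chow–Liu at level $t$ is
$$N_t(p)=\max_{\emptyset\ne S\subseteq T}\ \frac{\Psi\big(\log|S|+t\log d,\ \log\min_{e\in S}m_e\big)}{\max_{e\in S}\rho_e^2}. \tag{2}$$

*Proof:* See Appendices A and B. ∎

To interpret (2), take $t=0$. Among $|S|$ edges, one has an empirical correlation about $\sqrt{2\log|S|/n}$ below its true value. Among the pairs crossing that edge, one has a spurious correlation of about $\sqrt{2\log m_e/n}$. An error occurs when these two deviations together exceed $|\rho_e|$. Distant pairs take part on the same terms as nearby ones.

## IV. Extremal Structures for Learning

Fix correlations $|\rho_1|\le\dots\le|\rho_{d-1}|$. Let $p_{\rm star}$ be the star that carries them. Let $p_{\rm chain}$ be the chain that carries them in order of decreasing cut size, so that its weakest edges are in the middle.

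**Theorem 2 (Extremal Tree Structures).** For every $t\ge0$ and every tree model $p$ with these edge correlations in any arrangement,
$$N_t(p_{\rm star})\le N_t(p)\le N_t(p_{\rm chain}).$$
Moreover,
$$\frac{3+2\sqrt2}4-o(1)\le \frac{N_0(p_{\rm chain})}{N_0(p_{\rm star})}\le2 .$$

*Proof:* The first inequality holds because every cut size of the star has the least possible value, $d-1$.

For the second, let $S\subseteq T$ have $k$ edges, and write $\min_Sm_e=s(d-s)$ with $s\le d/2$. Contracting the other edges leaves a tree on $k+1$ nodes. It has at least two leaves, each representing at least $s$ original nodes, so $k\le d-2s+1$. The chain has $d-2s+1$ edges of cut size at least $s(d-s)$. Its $k$ weakest edges therefore give a term in (2) at least as large as that of $S$.

The ratio is at most $2$ because $m_e\le(d-1)^2$. For the lower bound, suppose that the $k=d^a$ weakest edges attain the maximum for the star. In the chain, the $\lceil k/2\rceil$ weakest edges have cut sizes of order $d^2$. The ratio is thus at least $(\sqrt a+\sqrt2)^2/(\sqrt a+1)^2-o(1)$, where $a\le1$. ∎

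This does not contradict [2], where $d$ is fixed. Indeed, the coefficient of $t$ in (2), for large $t$, does not depend on the tree. For weak correlations the structural effect found in [2] is of lower order than the effect of the cut sizes.

**Corollary 3 (Equal Correlations).** Suppose all $|\rho_e|=\alpha$. In units of $\alpha^{-2}\log d$, the chain has threshold $\Psi(1+t,2)$. The star, and every tree of diameter $d^{o(1)}$, has threshold $4(2+t)$.

*Proof:* For the chain, take the middle half of the edges in (2). For the star, take all of them. For a general tree, $|S|\min_Sm_e\le\sum_em_e$, and this is the sum of all pairwise distances. Now use $\Psi(a,b)\le4(a+b)$ and Theorem 2. ∎

**Proposition 4 (Uniformly Random Tree).** Let $T$ be uniform among the $d^{d-2}$ trees, with all correlations equal to $\alpha$. For the error probability averaged over $T$, the size $9\alpha^{-2}\log d$ is a threshold at level $0$, both for Chow–Liu and for the best estimator.

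*Proof:* See Appendix C. ∎

## V. The Minimax Limit

A tree that is hard for ML need not be hard for other estimators. Removing an edge from a chain leaves conspicuous loose ends, which ML ignores. To defeat every estimator, the tree must still look plausible after an edge has been exchanged.

### A. Rich Families of Trees

**Definition 2 (Rich Family).** A nonempty family of spanning trees is *$(A,B)$-rich* if each member $T$ has at least $A$ edges $e$ such that $T-e$ is contained in at least $B$ members.

**Lemma 5 (Converse).** If an $(A,B)$-rich family exists with $A\ge1$ and $B\ge d-1$, then $\alpha^{-2}\Psi(\log A+t\log d,\log B)$ is necessary at level $t$ for the minimax error.

*Proof:* See Appendix C. ∎

**Theorem 6 (Self-Similar Families).** Let $0<h<1$ and $0<\sigma<\sin\pi h$. For some $c>0$ and all large $d$, there is a $(cd^h,cd^{2\sigma})$-rich family of trees with maximum degree at most three.

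*Proof:* (*Idea*) Hang subtrees of heavy-tailed sizes along a path. Build each subtree recursively in the same way as one side of a severed path. A loose end then resembles many other nodes. See Appendix D for the full proof. ∎

The value $h=1/2$ gives the constant $\Psi(1/2,2)=9$ of Proposition 4. Increasing $h$ gains to first order in the exponent of $A$ and loses only to second order in that of $B$. Hence the uniform distribution on trees is not least favorable.

### B. The Optimal Sample Size

The *tree graph* [18] has the spanning trees of the complete graph as its vertices. Two trees are adjacent if they differ by the exchange of one edge. Let $\lambda_d$ be the largest eigenvalue of its adjacency matrix, and let $\phi$ be the corresponding positive unit eigenvector.

**Theorem 7 (Minimax Threshold).** For every $t\ge3/2$, the minimax error has the threshold
$$4\alpha^{-2}(\log\lambda_d+t\log d)$$
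at level $t$. For all large $d$, $\ d^{2.525}\le\lambda_d\le d^{2.831}$.

*Proof:* See Appendix E. ∎

The optimal estimator searches near $T_{\rm CL}$, using $\phi^2$ as a prior on trees. By Corollary 3, Chow–Liu needs $4\alpha^{-2}(3+t)\log d$ samples on the chain, so it is not minimax optimal.

## VI. An Efficient Improvement of the ML Estimator

We do not know how to compute $\phi$ efficiently. However, part of the gain can be obtained from explicit node weights that favor loose ends. Put
$$\gamma=\log_2(16/9)=0.83007\ldots$$

Let $C$ be a tree, let $|C|$ be its number of nodes, and root it at $x$. Let $s_0=|C|,s_1,\dots,s_\ell$ be the sizes of the subtrees rooted at the successive nodes of the path from $x$ to $u$. Define
$$\omega_C(x,u)=\prod_{i=1}^{\ell}\frac{s_{i-1}+s_i}{2s_{i-1}},\qquad g_C(u)=\frac1{|C|}\sum_{x\in C}\omega_C(x,u).$$
For a spanning forest $F$ and a node $u$ in its component $C$, set
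$$w_F(u)=1+|C|^{-\gamma}g_C(u)^{-2}.$$

The *reweighted estimator* with parameter $\tau$ has two steps.

1. Let $F$ consist of the edges of $T_{\rm CL}$ with $|r_{uv}|\ge\tau\sqrt{(\log d)/n}$.
2. Among the spanning trees containing $F$, output the one of maximum total weight, where the pair $uv$ has weight $\frac n2r_{uv}^2+\log w_F(u)+\log w_F(v)$.

It takes $O(nd^2)$ operations and does not use $\alpha$ or $\beta$.

**Lemma 8 (Properties of the Weights).**

(a) Every component $C$ of $F$ satisfies $\sum_{u\in C}w_F(u)\le2|C|$.

(b) Let $G\subseteq T$ be a spanning forest with $k$ components. For $e=uv\in T$ put $z_e=m_e/\big(d^2w_{G-e}(u)w_{G-e}(v)\big)$. Then $z_e\le1$ and
$$\sum_{e\in G}z_e^{3/5}=O\big(k^{1-\gamma}d^\gamma\log^3d\big).$$

*Proof:* See Appendix F. ∎

**Theorem 9 (Performance of the Reweighted Estimator).** Let
$$c_0=\big(2+(\log_2\tfrac32)^{-1/2}\big)^2<10.94,\qquad c_t=4(2+\gamma+t)\quad(t\ge3/2).$$
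For each of these $t$ and each $\epsilon>0$, there is a $\tau$ with the following property. On every weakly correlated model $p$, the reweighted estimator has error probability $o(d^{-t})$ whenever
$$n\ge(1+\epsilon)\min\{N_t(p),\ c_t\alpha^{-2}\log d\}.$$

*Proof:* See Appendix G. ∎

**Corollary 10 (Vanishing Error).** For the minimax error at level $0$, $9.27\,\alpha^{-2}\log d$ samples are necessary and $10.94\,\alpha^{-2}\log d$ are sufficient.

*Proof:* Combine Theorem 9 with Lemma 5 and Theorem 6, noting that $\Psi(0.6,2\sin0.6\pi)>9.277$. ∎

## VII. Conclusion

For large, weakly correlated Gaussian trees, cut sizes determine the performance of ML. They make the star the easiest structure and the chain the hardest. The limit over all estimators is strictly lower than what ML needs in the worst case, and at high confidence it is given by the spectral radius of the tree graph.

We have not determined the minimax constant for $t<3/2$, nor shown that $\log_d\lambda_d$ converges. Strong correlations, for which local errors compete with long-range ones, are also outside our analysis.

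## Appendix A: Decoupling the Empirical Correlations

Our estimators use only the $|r_{uv}|$, so we may assume unit variances and $\rho_e>0$. Write $L=\log d$, and assume $n/L\to\infty$ unless stated otherwise. Put
$$W_{uv}=\sqrt{\tfrac nL}\,r_{uv},\qquad\mu_e=\sqrt{\tfrac nL}\,\rho_e,\qquad U_{uv}=\sqrt{\tfrac nL}\Big(\tfrac1n\langle X_u,X_v\rangle-\Sigma_{uv}\Big).$$
An event is *negligible* if its probability is $o(d^{-c})$ for every $c$. All error terms are uniform over trees and node pairs.

Choose $K\to\infty$ so slowly that $K\beta\to0$ and $K^2\sqrt{L/n}\to0$. By Bernstein's inequality, off a negligible event $|U_{uv}|\le K$ for all $u,v$, including $u=v$. On that event, for $u\ne v$,
$$\|X_u\|^2=(1+o(1))n,\qquad r_{uv}=o(1/K),\qquad W_{uv}=\sqrt{n/L}\,\Sigma_{uv}+U_{uv}+o(1). \tag{3}$$

Let $\mathcal F_0$ be generated by the norms $\|X_u\|$, and let $\mathcal F_1$ be generated by $\mathcal F_0$ and $(r_e)_{e\in T}$. Say that $Z$ has *standard tails* if $\mathbb P(Z>x)$ and $\mathbb P(Z<-x)$ both equal $d^{-x^2/2+o(1)}$, uniformly for $x\ge0$ in bounded sets.

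**Lemma 11 (Decoupling).** There are random variables $Z_e$ for $e\in T$, and $Y_f$ for $f\notin T$, with the following properties.

(a) Given $\mathcal F_0$, the $W_e$ with $e\in T$ are independent. Off a negligible event in $\mathcal F_0$, we have $W_e=(1+o(1))\mu_e-Z_e$, and $Z_e$ has standard tails given $\mathcal F_0$.

(b) Given $\mathcal F_1$, the $Y_f$ are pairwise independent and have standard tails.

(c) Off a negligible event, $W_f=Y_f+o(1+\mu_e)$ whenever $f\notin T$ crosses $e$.

*Proof:* (a) Given $\mathcal F_0$, the directions $\xi_u=X_u/\|X_u\|$ have joint density proportional to $\prod_{e=uv\in T}\exp(\kappa_e\langle\xi_u,\xi_v\rangle)$, where $\kappa_e=\rho_e\|X_u\|\|X_v\|/(1-\rho_e^2)$.

Root $T$ anywhere and integrate from the leaves, using rotational invariance. This shows that the $r_e$ are independent, with densities proportional to
$$\exp(\kappa_er)(1-r^2)^{(n-3)/2}. \tag{4}$$
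It also gives the law of the direction of a node, conditionally on $\mathcal F_1$ and on all directions outside its subtree. The component orthogonal to the parent's direction points uniformly at random.

The logarithm of (4) has second derivative $-(n-3)(1+r^2)/(1-r^2)^2$. This is at most $-(n-3)$ everywhere and equals $-(1+o(1))n$ for $r=o(1)$. When the norms satisfy (3), the mode is $r_e^*=(1+o(1))\rho_e$. Comparison with Gaussian densities shows that $Z_e=\sqrt{n/L}\,(r_e^*-r_e)$ has standard tails.

(b) For $f=uv\notin T$, let $u'$ and $v'$ be the neighbors of $u$ and $v$ on the path of $f$; they may coincide. Let $\Pi$ be the orthogonal projection onto the span of $\xi_{u'}$ and $\xi_{v'}$. Define $Y_f$ as $\sqrt{n/L}$ times the cosine of the angle between $(I-\Pi)\xi_u$ and $(I-\Pi)\xi_v$.

Let $D_v$ be the subtree of $v$ when $T$ is rooted at $u$, and define $D_u$ symmetrically. Given $\mathcal F_1$ and the directions outside $D_v$, the vector $(I-\Pi)\xi_v$ points uniformly in a space of dimension $n'\in\{n-1,n-2\}$. The cosine is therefore independent of this information. Its density is (4) with $\kappa_e=0$ and $n'$ in place of $n$, so $Y_f$ has standard tails. The same argument applies to $D_u$.

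Take distinct non-edges $f,f'$, named so that the path of $f'$ does not contain the path of $f$. Then the path of $f'$ misses $D_u$ or $D_v$. Since $Y_{f'}$ depends only on the directions along its path, it is conditionally independent of $Y_f$.

(c) We may assume (3) and $\max_f|Y_f|\le K$. Then
$$W_f=Y_f+\sqrt{n/L}\,\langle\Pi\xi_u,\Pi\xi_v\rangle+o(1).$$
The inner product is $r_{uu'}r_{u'v}$ if $u'=v'$. Otherwise it is
$$\frac{r_{uu'}r_{u'v}+r_{uv'}r_{v'v}-r_{uu'}r_{u'v'}r_{v'v}-r_{uv'}r_{v'u'}r_{u'v}}{1-r_{u'v'}^2}.$$
Each product follows a walk from $u$ to $v$, so one of its factors crosses $e$. By (3), that factor has magnitude at most $\sqrt{L/n}\,(\mu_e+2K)$, and every other factor is $o(1/K)$. ∎

## Appendix B: Proof of Theorem 1

### Necessity

**Lemma 12 (Existence of a Crossover).** Let $S\subseteq T$ consist of $A\ge1$ edges with $\rho_e\le\rho$. For each $e\in S$, let $R_e$ be a set of at least $B-1$ non-edges crossing $e$, where $B\ge d-1$. Fix $0<\epsilon\le1/2$ and suppose that
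$$n\rho^2\le(1-\epsilon)\Psi(\log A+tL,\log B).$$
Then, with probability at least $(1-o(1))d^{-t}$, some $e\in S$ and $f\in R_e$ satisfy $W_f\ge|W_e|+\epsilon/9$.

*Proof:* Let $a=\log_dA$ and $b=\log_dB$, so that $a\le b\le2$. If $a+t\le b$, put $x=\sqrt{2(a+t)}$ and $y=\sqrt{2b}$. Otherwise put $x=y=\sqrt{a+b+t}$. In both cases
$$(x+y)^2=\Psi(a+t,b),\qquad x^2\ge2a,\qquad y^2\ge2b,\qquad x^2+y^2=2(a+b+t).$$
With $c=\epsilon/8$, the hypothesis gives $\mu_e\le x+y-4c$ for $e\in S$.

By the second moment inequality, pairwise independent events of total probability $M$ have a union of probability at least $M/(1+M)$. If $q\le1$ and $M/q\to\infty$, this is at least $(1-o(1))q$.

Call $e$ *low* if $|W_e|\le y-2c$, and note that $y-2c>1$ for large $d$. Put $x_e=\mu_e-y+3c\le x-c$. If some $x_e\le0$, that edge is low with probability $1-o(1)$. Otherwise, each $e$ is low when $x_e<Z_e\le x_e+1$. This event has conditional probability at least $d^{-x^2/2+c^2/2-o(1)}$. In either case, Lemma 11(a) gives a low edge with probability at least $(1-o(1))d^{a-x^2/2}$.

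Condition on $\mathcal F_1$ and take the first low edge $e$. By Lemma 11(b), some $f\in R_e$ has $Y_f>y-c$ with probability at least $(1-o(1))d^{b-y^2/2}$. The product of the two bounds is $(1-o(1))d^{-t}$, and Lemma 11(c) finishes the proof. ∎

To prove that $N_t(p)$ is necessary, we may pass to a subsequence on which either $n/L\to\infty$ or $n=O(L)$. In the first case, apply Lemma 12 to the maximizing set in (2). The resulting tree $T-e+f$ is heavier than $T$.

In the second case, root $T$ at a leaf $v$ with neighbor $v'$, and generate the vectors $X_u$ with parents first. After scaling, each is a standard Gaussian vector plus a shift $s_u$ determined by its parent. With probability $1-o(1)$ all $\|X_u\|^2=O(L)$, and hence all $\|s_u\|^2=o(L)$.

Let $D$ be the symmetric cone of vectors whose absolute cosine with $X_v$ exceeds $|r_{vv'}|$, and let $q$ be its standard Gaussian measure. Without the shift $s_{v'}$, the variable $q$ would be uniform on $[0,1]$. By Cauchy–Schwarz,
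$$\mathbb P(q<d^{-1/2}\mid X_v)\le \exp(\|s_{v'}\|^2/2)\,d^{-1/4}.$$
Since $D$ is symmetric, each remaining $X_u$ falls in $D$ with conditional probability at least $\exp(-\|s_u\|^2/2)\,q$. There are $d-2$ such vectors, so one of them does so with probability $1-o(1)$. Then $T_{\rm CL}\ne T$.

### Sufficiency

We analyze the estimator of Section VI with arbitrary weights $w_F\ge1$ that satisfy Lemma 8(a). The choice $w_F\equiv1$ gives $T_{\rm CL}$.

**Lemma 13 (Error Bound).** Fix $\tau>\sqrt{4+2t}$ and let $G=\{e\in T:|W_e|\ge\tau\}$. The error probability is at most
$$o(d^{-t})+d^{o(1)}\,\mathbb E\sum_{e=uv\in T\setminus G}\min\Big\{1,\frac{m_e\,d^{-W_e^2/2}}{w_G(u)w_G(v)}\Big\}. \tag{5}$$

*Proof:* Fix $\tau'\in(\sqrt{4+2t},\tau)$. With probability $1-o(d^{-t})$, the approximations of Lemma 11 hold and all $|Y_f|,|Z_e|\le\tau'$. Work on this event. For every non-edge $f$ crossing $e$,
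$$|W_f|\le\tau'+o(1+|W_e|)<\max\{\tau,|W_e|\}.$$
So each $e\in G$ is the heaviest pair across its cut, and $G\subseteq T_{\rm CL}$. A non-edge that crosses an edge of $T\setminus G$ has $|W_f|<\tau$. Any other non-edge closes a cycle with $G$. Hence $F=G$.

The output is now $T$ unless, for some $e=uv\in T\setminus G$, a non-edge $f=ij$ crossing $e$ has at least the weight of $e$. For such an edge $\mu_e$ is bounded, so this requires
$$Y_f^2/2\ge W_e^2/2+\log_d\frac{w_G(u)w_G(v)}{w_G(i)w_G(j)}-o(1).$$
Given $\mathcal F_1$, this has probability at most $d^{-W_e^2/2+o(1)}w_G(i)w_G(j)/(w_G(u)w_G(v))$. Both sides of $e$ are unions of components of $G$, so $\sum_fw_G(i)w_G(j)\le4m_e$. This proves (5). ∎

We also need a moment bound. Let $a>0$ be bounded, let $1/2\le b\le2$, and put $\theta=\min\{1,\sqrt{a/b}\}$. If $\mu_e^2\ge\Psi(a,b)$, then off a negligible event
$$\mathbb E\big[d^{\theta(b-W_e^2/2)}\mathbf 1\{e\notin G\}\,\big|\,\mathcal F_0\big]\le d^{-a+o(1)}. \tag{6}$$
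Indeed, with $\mu=\sqrt{\Psi(a,b)}$, Lemma 11(a) gives $\mathbb P(|W_e|\le y\mid\mathcal F_0)\le d^{-(\mu-y)_+^2/2+o(1)}$. Partition $[0,\tau]$ finely and use
$$\frac{(\mu-y)_+^2+\theta y^2}2\ge\frac{\theta\mu^2}{2(1+\theta)}=a+\theta b .$$

Now let $n\ge(1+\epsilon)N_t(p)$, which implies $n/L\to\infty$. Split the edges into $O(L)$ classes according to $\lfloor\log_2m_e\rfloor$. Let $e$ be the $j$th weakest edge of its class, and take the $j$ weakest as $S$ in (2). By uniform continuity of $\Psi$, there is a $c=c(\epsilon,t)>0$ such that, for large $d$,
$$\mu_e^2\ge\Psi(\log_dj+t+c,\ \log_dm_e).$$
Use $w_G\ge1$, the inequality $\min\{1,z\}\le z^\theta$, and (6). The edge $e$ then contributes at most $j^{-1}d^{-t-c+o(1)}$ to (5). The total is $o(d^{-t})$. ∎

## Appendix C: Proofs of Lemma 5 and Proposition 4

*Proof of Lemma 5:* Give each tree of the family unit variances and correlations $\alpha$. Samples can be discarded, so we may assume $\epsilon\le1/2$ and take the largest permitted $n$. Then $\mu=\alpha\sqrt{n/L}$ is bounded above and away from zero.

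Under the uniform prior on the family, the optimal estimator maximizes the likelihood within the family. Up to terms that do not depend on $T$, the log-likelihood is
$$\frac1{1-\alpha^2}\sum_{uv\in T}\Big(\alpha\langle X_u,X_v\rangle-\frac{\alpha^2}2\big(\|X_u\|^2+\|X_v\|^2\big)\Big).$$
By (3), passing from $T$ to $T-e+f$ increases it by $\mu L(W_f-W_e+o(1))/(1-\alpha^2)$. Apply Lemma 12 to the exchanges that stay in the family. Whichever member is true, the optimal estimator errs with probability at least $(1-o(1))d^{-t}$. ∎

*Proof of Proposition 4:* By the formulas of Cayley and Stirling, the expected number of edges whose smaller side has $s$ nodes is at most
$$\binom ds\frac{s^{s-1}(d-s)^{d-s-1}}{d^{d-2}}=O(ds^{-3/2}). \tag{7}$$
By Markov's inequality at dyadic $s$, the following holds with probability $1-o(1)$: for every $s$, only $O(ds^{-1/2}L^2)$ edges have both sides of size at least $s$. Then $|S|^2\min_Sm_e\le d^{3+o(1)}$ for every $S$. Since $\Psi(a,b)\le3(2a+b)$, we get $N_0\le(9+o(1))\alpha^{-2}L$. Theorem 1 gives sufficiency.

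For necessity, a given path with $k$ edges lies in $(k+1)d^{d-k-2}$ trees. So nodes $1$ and $2$ are at distance $k$ with probability at most $(k+1)/d$. Their distance therefore exceeds $\sqrt d/L$ with probability $1-o(1)$.

By symmetry, an edge with a side of size $s$ separates these two nodes with probability at most $2s/d$. By (7), their path contains in expectation $O(\sqrt d/L^2)$ edges with a side smaller than $d/L^4$. Hence, with probability $1-o(1)$, the tree has $d^{1/2-o(1)}$ edges of cut size $d^{2-o(1)}$. Since $\Psi(1/2,2)=9$, the argument for Lemma 5, applied to the family of all trees, completes the proof. ∎

## Appendix D: Proof of Theorem 6

**Lemma 14 (Pruning).** Let the edges of a finite bipartite graph have weights $P\ge0$ of total mass $M>0$. Let $Q$ and $Q'$ be probability distributions on the left and right vertices. Suppose that $P(x,y)\le\min\{Q(x)/A,\ Q'(y)/B\}$ on every edge. Then some nonempty subgraph has all left degrees at least $MA/3$ and all right degrees at least $MB/3$.

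*Proof:* Repeatedly delete a vertex of smaller degree. Each deletion removes mass at most $MQ(x)/3$ or $MQ'(y)/3$, so at most $2M/3$ is removed in total. ∎

*Step 1: Marked trees.* Define positive numbers $\eta_k$ and $q_k$ by
$$\sum_{k\ge1}\eta_kz^k=1-(1-z)^h,\qquad\sum_{k\ge0}q_kz^k=(1-z)^{-h}.$$
They are asymptotic to positive multiples of $k^{-1-h}$ and $k^{h-1}$ respectively. Also, $q_s$ is the sum of $\prod_j\eta_{k_j}$ over all compositions $(k_j)$ of $s$.

In a rooted binary tree, each node has a left and a right position, either of which may be vacant. A tree $C$ with $s$ nodes has $s+1$ vacant positions, which we call *slots*. The empty tree has one slot.

Encode a tree with a marked slot $y$ by walking from the root to $y$. At each node, record the direction taken and the possibly empty tree $D_j$ on the other side. This is a bijection onto sequences with $\sum_j(1+|D_j|)=s$. Define probability distributions recursively by
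$$P_s(C,y)=\frac1{q_s}\prod_j\tfrac12\,\eta_{1+|D_j|}R_{|D_j|}(D_j),\qquad R_s(C)=\sum_yP_s(C,y).$$
Let $\nu_C(y)=P_s(C,y)/R_s(C)$ be the conditional law of the mark, and put $H_s=\mathbb E_{P_s}[-\log\nu_C(y)]$.

*Step 2: Entropy of the mark.* With probability $J_s(i)=q_i\eta_{s-i}/q_s$, the mark lies in a subtree of the root that has $i$ nodes. That marked subtree then has law $P_i$. Put $j=s-1-i$. Given $C$, the mark enters this subtree with probability $q_i\eta_{j+1}/(q_i\eta_{j+1}+q_j\eta_{i+1})$. Therefore
$$H_s=a_s+\sum_{i<s}J_s(i)H_i,\qquad\log(s+1)=b_s+\sum_{i<s}J_s(i)\log(i+1), \tag{8}$$
where
$$a_s=\sum_{i<s}J_s(i)\log\Big(1+\frac{q_j\eta_{i+1}}{q_i\eta_{j+1}}\Big),\qquad b_s=\sum_{i<s}J_s(i)\log\frac{s+1}{i+1}.$$

As $i/s\to x\in(0,1)$, we have $s^{1+h}J_s(i)\to c_hx^{h-1}(1-x)^{-1-h}$ for a constant $c_h>0$. The fraction in $a_s$ tends to $((1-x)/x)^{2h}$. For $k>h$, the substitution $z=(1-x)/x$ and integration by parts give
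$$I(k):=\int_0^1\frac{x^{h-1}}{(1-x)^{1+h}}\log\Big(1+\Big(\frac{1-x}x\Big)^k\Big)dx=\int_0^\infty\frac{\log(1+z^k)}{z^{1+h}}\,dz=\frac{\pi}{h\sin(\pi h/k)}.$$
Fatou's lemma yields $\liminf s^ha_s\ge c_hI(2h)$. Also $s^hb_s\to c_hI(1)$, because the terms with $i\le\delta s$ or $i\ge(1-\delta)s$ contribute $O(\delta^h\log(1/\delta)+\delta^{1-h})$ in the limit. Thus
$$\liminf a_s/b_s\ge I(2h)/I(1)=\sin\pi h.$$

Choose $\sigma'\in(\sigma,\sin\pi h)$, and $s_0$ such that $a_s\ge\sigma'b_s$ for $s\ge s_0$. Induction in (8) gives $H_s\ge\sigma'\log((s+1)/s_0)$ for all $s$.

There are only $s+1$ slots, so $\mathbb P(-\log\nu_C(y)>\log(s+1)+z)\le \exp(-z)$. Hence the excess of $-\log\nu_C(y)$ over $\log(s+1)$ has mean at most one. It follows that
$$P_s\big(\nu_C(y)\le s^{-\sigma}\big)\ge\sigma'-\sigma-o(1). \tag{9}$$

*Step 3: Joining two marked trees.* Let $Z=\sum_{s=1}^{d-1}q_sq_{d-s}\asymp d^{2h-1}$. For $1\le s\le d-1$, give the quadruple $(C,y,C',y')$ the probability
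$$P=Z^{-1}q_sq_{d-s}P_s(C,y)P_{d-s}(C',y').$$
Joining the nodes that carry $y$ and $y'$ produces a tree on $d$ nodes with maximum degree at most three.

Regard each quadruple as an edge of a bipartite graph. Its right vertex is $(C,C')$, and $Q'$ is the corresponding marginal of $P$. Its left vertex is the code of $(C,y)$ followed by the reversed code of $(C',y')$. This is a code of size $d$, and we let $Q$ be its probability under $P_d$. Then
$$P=Q\,q_d/Z=O(d^{-h})\,Q,\qquad P=Q'\,\nu_C(y)\nu_{C'}(y').$$

Keep only the edges with $\nu_C(y)\nu_{C'}(y')\le(d/3)^{-2\sigma}$. Their mass is bounded away from zero by (9), since $d/3\le s\le2d/3$ with probability bounded away from zero. Lemma 14 gives a subgraph with left degrees $\Omega(d^h)$ and right degrees $\Omega(d^{2\sigma})$.

A left vertex determines the joined tree up to isomorphism, and its incident quadruples correspond to distinct edges of that tree. At a right vertex, at most four quadruples join the same pair of nodes. The labeled trees isomorphic to those of the surviving left vertices therefore form the required family. ∎

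## Appendix E: Proof of Theorem 7

For a spanning forest $F$ with two components, put $\psi(F)=\sum_{T\supset F}\phi(T)$. Let $\Lambda=\lambda_d+d-1$. The eigenvalue equation gives
$$\sum_{e\in T}\psi(T-e)=\Lambda\phi(T),\qquad\sum_F\psi(F)^2=\Lambda .$$

*Bounds on $\lambda_d$.* An $(A,B)$-rich family induces a subgraph of the tree graph with minimum degree at least $A(B-1)$. Theorem 6 with $h=0.55$ gives the lower bound, since $0.55+2\sin0.55\pi>2.5253$.

For the upper bound, apply Cauchy–Schwarz to each $\psi(F)$, giving the tree $F+uv$ the weight $w_F(u)w_F(v)$. Both parts of Lemma 8, with $G=T$, yield
$$\Lambda\le\sum_T\phi(T)^2\sum_{e=uv\in T}\frac{4m_e}{w_{T-e}(u)w_{T-e}(v)}\le4d^2\max_T\sum_{e\in T}z_e^{3/5}=O(d^{2+\gamma}L^3).$$

*Necessity.* Give each incidence $F\subset T$ the mass $P=\phi(T)\psi(F)/\Lambda$. These masses sum to one. Put $Q=\phi^2$ and $Q'=\psi^2/\Lambda$. With $b=\psi(F)/\phi(T)\in[1,\Lambda]$, we have
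$$P=Q(T)\,b/\Lambda=Q'(F)/b.$$
Some dyadic range of $b$ carries mass $\Omega(1/L)$. Lemma 14 then gives an $(A,B)$-rich family with $AB=\Omega(\Lambda/L^2)$. In particular, $AB\ge d^{5/2}$ for large $d$.

Since $A\le d$ and $B\le d^2$, it follows that $B\ge d$ and $Ad^t\ge d^2\ge B$. Thus Lemma 5 applies on the linear branch of $\Psi$. It shows that $4\alpha^{-2}(\log\lambda_d+tL-o(L))$ samples are necessary.

*Sufficiency.* Let $\mu^2=4(1+\epsilon)(\log_d\lambda_d+t)$. Then $\mu^2\ge16$, and the assumed sample size gives $\mu_e\ge\mu$ for all $e$.

Take a bounded number $k$ of distinct edges $e_i\in T$ and distinct non-edges $f_i$, with $f_i$ crossing $e_i$. The true correlation of $f_i$ is at most $\beta\rho_{e_i}$. So, on the event (3),
$$\Delta:=\sum_i\big(|W_{f_i}|-|W_{e_i}|\big)\le\sum_i\big(|U_{f_i}|-U_{e_i}\big)-k\mu+o(1).$$
For each choice of signs, $\sqrt{nL}\sum_i(\pm U_{f_i}-U_{e_i})$ is a sum of $n$ i.i.d. centered Gaussian quadratic forms. Each has variance $2k+o(1)$, because the $2k$ pairs are distinct and $\beta\to0$. Since $L/n\to0$, expanding the moment generating function at zero gives
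$$\mathbb E\,d^{(\mu/2)\sum_i(\pm U_{f_i}-U_{e_i})}=d^{k\mu^2/4+o(1)}.$$
By Markov's inequality, uniformly in real $y$,
$$\mathbb P\big(\Delta\ge-y\text{ and (3) holds}\big)\le d^{-k\mu^2/4+\mu y/2+o(1)}. \tag{10}$$

We use Brualdi's exchange theorem [19]. For spanning trees $T$ and $T'$, it gives a bijection $e\mapsto f(e)$ from $T\setminus T'$ to $T'\setminus T$ such that every $T-e+f(e)$ is a tree.

Fix an integer $k_0>t$. Suppose $|T_{\rm CL}\setminus T|\ge k_0$. Since $T_{\rm CL}$ is at least as heavy as $T$, the $k_0$ best exchanges of the bijection have $\Delta\ge0$. There are at most $d^{3k_0}$ choices of $k_0$ exchanges. By (10), this event has probability at most $d^{-k_0+o(1)}=o(d^{-t})$.

Among the trees $T'$ with $|T'\setminus T_{\rm CL}|\le k_0$, output the maximizer of
$$\sum_{f\in T'}|W_f|+\frac2\mu\log_d\phi(T').$$
By (10), a given $T'$ with $|T'\setminus T|=k\le2k_0$ scores at least as much as $T$, on the event (3), with probability at most $d^{-k\mu^2/4+o(1)}\phi(T')/\phi(T)$.

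Each such tree is the end of a walk of length $k$ from $T$ in the tree graph. Their values of $\phi$ therefore sum to at most $\lambda_d^k\phi(T)$. The error probability is at most
$$o(d^{-t})+d^{o(1)}\sum_{k=1}^{2k_0}\big(\lambda_d\,d^{-\mu^2/4}\big)^k=o(d^{-t}).\qquad∎$$

## Appendix F: Proof of Lemma 8

*Part (a).* Let $\chi(x)=4x^{1+\gamma}/(1+x)^2$. We first show that
$$\sum_i\chi(x_i)\le1\quad\text{whenever }x_i\ge0\text{ and }\sum_ix_i=1. \tag{11}$$
The ratio $\chi(x)/x$ increases on $(0,1/2]$ and equals one at $1/2$. This proves (11) if all $x_i\le1/2$. Otherwise it lets us merge the small parts, so it suffices to show $\chi(x)+\chi(1-x)\le1$ for $x\ge1/2$.

For $x\le0.9$, write $x=(1+y)/2$ with $0\le y\le0.8$. Using $(1\pm y)^\gamma\le1\pm\gamma y$,
$$1-\chi(x)-\chi(1-x)\ge1-\frac92\sum_\pm\frac{(1\pm y)(1\pm\gamma y)}{(3\pm y)^2}=\frac{y^2\big(27(1-\gamma)-(9\gamma-1)y^2\big)}{(9-y^2)^2}\ge0 .$$
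For $x\ge0.9$, we have $\chi(x)\le x^\gamma\le1-\gamma(1-x)$ and $\chi(1-x)\le4(0.1)^\gamma(1-x)\le\gamma(1-x)$. This proves (11).

Next we show by induction on $m=|C|$ that $\sum_u\omega_C(v,u)^{-2}\le m^{1+\gamma}$ for every root $v$. If the subtrees below $v$ have sizes $mx_i$, the sum is at most
$$1+\sum_i\frac{4(mx_i)^{1+\gamma}}{(1+x_i)^2}\le m^{1+\gamma}\Big(\chi(1/m)+\sum_i\chi(x_i)\Big)\le m^{1+\gamma}.$$
Averaging over the root and using Jensen's inequality gives $\sum_ug_C(u)^{-2}\le m^{1+\gamma}$. This is (a).

*Part (b).* We begin with a bound along one path. Let $v_1,\dots,v_J$ be a path in a tree $C$. Removing $v_iv_{i+1}$ leaves components $C_i\ni v_1$ and $C_i'\ni v_J$. We claim that
$$\sum_{i=1}^{J-1}\omega_{C_i}(v_1,v_i)\,\omega_{C_i'}(v_J,v_{i+1})\le4. \tag{12}$$
Put $y_0=0$, $y_i=|C_i|$ for $0<i<J$, and $y_J=|C|$. Let $\bar y_j=(y_{j-1}+y_j)/2$. By the definition of $\omega$, the $i$th term of (12) is
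$$4\prod_{j\le i}\frac{y_i-\bar y_j}{y_i-y_{j-1}}\prod_{j>i}\frac{\bar y_j-y_i}{y_j-y_i}.$$
This is four times the residue at $y_i$ of the rational function $\prod_{j=1}^J(z-\bar y_j)/\prod_{j=0}^J(z-y_j)$. All residues are positive, because the zeros and poles interlace. They sum to one, because the function is asymptotic to $1/z$. This proves (12).

Now root $T$. For $e=uv\in G$ with $u$ below $v$, let $C_e^-\ni u$ and $C_e^+\ni v$ be the components of $G-e$. Put $g_e=g_{C_e^-}(u)\,g_{C_e^+}(v)$. Along any descending path contained in $G$,
$$\sum_eg_e=O(L^2). \tag{13}$$
To see this, consider the edges of the path with $s^\pm\le|C_e^\pm|<2s^\pm$, for fixed dyadic $s^-$ and $s^+$. The sets $C_e^-$ are nested, and so are the sets $C_e^+$. Hence at most $4s^-s^+$ pairs of roots occur when $\sum_e|C_e^-||C_e^+|g_e$ is expanded. Each pair contributes at most $4$ by (12), so these edges have $\sum_eg_e\le16$. Summing over $s^\pm$ gives (13).

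Let $s_e$ be the number of nodes below $e$ in $T$. Since $m_e\le s_ed$ and $w\ge1$,
$$z_e^{3/5}\le(s_e/d)^{3/5}\big(w_{G-e}(u)w_{G-e}(v)\big)^{-1/2}\le(s_e/d)^{3/5}\big(|C_e^-||C_e^+|\big)^{\gamma/2}g_e .$$

Fix a dyadic $s$. The edges with $s\le s_e<2s$ form descending paths, because such an edge cannot have two such edges directly below it. The subtrees below the top edges of these paths are disjoint. So there are at most $d/s$ paths.

Deleting $T\setminus G$ cuts one of these paths into at most $k$ pieces, which lie in distinct components of $G$. Let $b_j$ be the size of the component containing the $j$th piece. Let $a_j$ count its nodes below the top edge of the whole path. On this piece, $|C_e^-|\le a_j$ and $|C_e^+|\le b_j$. Since $\sum_ja_j<2s$ and $\sum_jb_j\le d$, Hölder's inequality gives
$$\sum_j(a_jb_j)^{\gamma/2}\le k^{1-\gamma}(2sd)^{\gamma/2}.$$
By (13), the edges at scale $s$ contribute at most
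$$O(L^2)\,k^{1-\gamma}d^\gamma(s/d)^{3/5-1+\gamma/2}.$$
The last exponent is positive. Summing over the $O(L)$ scales proves (b). ∎

## Appendix G: Proof of Theorem 9

The case $n\ge(1+\epsilon)N_t(p)$ was proved in Appendix B for every $\tau>\sqrt{4+2t}$. So assume that all $\mu_e\ge\mu:=\sqrt{(1+\epsilon)c_t}$. Put
$$x=\sqrt{c_t}-\sqrt{4+2t},\qquad a=\gamma+(1-\gamma)(1-x^2/2)_+ .$$
For $t=0$ we have $x^2/2=1/(2-\gamma)=a$. For $t\ge3/2$ we have $x\ge\sqrt2$, which is equivalent to $1+2\gamma+t\ge2\sqrt{2+t}$, and so $a=\gamma$. In both cases $\Psi(a+t,2)=c_t$.

Choose $\tau$ with $\sqrt{4+2t}<\tau<\mu-x$. Choose $c>0$ with $\Psi(a+t+c,2)\le\mu^2$, and set
$$\theta=\min\{1,\sqrt{(a+t+c)/2}\}.$$
Then $\theta\ge\sqrt{\gamma/2}>3/5$. All probabilities and expectations below are conditional on $\mathcal F_0$, off the negligible event of Lemma 11(a).

Let $G$ be as in Lemma 13, and let $k$ be its number of components. For large $d$ we have $\mathbb P(e\notin G)\le d^{-x^2/2}\le1/2$. Hence $\mathbb Ek\le2d^{(1-x^2/2)_+}$.

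The quantity $z_e$ of Lemma 8 depends only on $G-e$, so it is independent of $W_e$. By Lemma 8(b) and Jensen's inequality,
$$\sum_{e\in T}\mathbb Ez_e^{3/5}\le2\,\mathbb E\sum_{e\in G}z_e^{3/5}\le(\mathbb Ek)^{1-\gamma}d^{\gamma+o(1)}\le d^{a+o(1)} .$$

When $e\notin G$ we have $G-e=G$. The term of $e$ in (5) is then
$$\min\{1,z_ed^{2-W_e^2/2}\}\le z_e^{3/5}\,d^{\theta(2-W_e^2/2)} .$$
By independence and (6), its contribution is at most $d^{-a-t-c+o(1)}\,\mathbb Ez_e^{3/5}$. Summing over $e$ bounds (5) by $o(d^{-t})+d^{-t-c+o(1)}=o(d^{-t})$. ∎

## References

[1] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[2] V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," *IEEE Trans. Signal Process.*, vol. 58, 2010. arXiv:0909.5216.

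[3] V. Y. F. Tan, A. Anandkumar, L. Tong and A. S. Willsky, "A large-deviation analysis of the maximum-likelihood learning of Markov tree structures," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] A. Tandon, V. Y. F. Tan and S. Zhu, "Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples," arXiv:2005.04354, 2020.

[5] G. Bresler and M. Karzand, "Learning a tree-structured Ising model in order to make predictions," *Ann. Statist.*, vol. 48, 2020.

[6] K. E. Nikolakakis, D. S. Kalogerias and A. D. Sarwate, "Optimal rates for learning hidden tree structures," arXiv:1909.09596, 2019.

[7] Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya, "Optimal estimation of Gaussian (poly)trees," arXiv:2402.06380, 2024.

[8] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Beyond maximum likelihood: From theory to practice," arXiv:1409.7458, 2014.

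[9] E. Boix-Adserà, G. Bresler and F. Koehler, "Chow-Liu++: Optimal prediction-centric learning of tree Ising models," arXiv:2106.03969, 2021.

[10] V. Bagaria, J. Ding, D. Tse, Y. Wu and J. Xu, "Hidden Hamiltonian cycle recovery via linear programming," *Oper. Res.*, vol. 68, 2020.

[11] M. Moharrami, C. Moore and J. Xu, "The planted spanning tree problem," arXiv:2502.08790, 2025.

[12] Z. Hou and J. Liu, "Recovery thresholds for hidden weighted sparse graphs," arXiv:2606.14335, 2026.

[13] Z. Chen, S. Dhara and A. Lonkar, "Improved recovery of planted spanning trees and perfect matchings via noisy maximum likelihood," arXiv:2612.03335, 2026.

[14] H. Joe, "Generating random correlation matrices based on partial correlations," *J. Multivariate Anal.*, vol. 97, 2006.

[15] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

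[16] J. Pitman and M. Winkel, "Regenerative tree growth: Binary self-similar continuum random trees and Poisson–Dirichlet compositions," *Ann. Probab.*, vol. 37, 2009.

[17] S. V. Kerov, "Transition probabilities for continual Young diagrams and the Markov moment problem," *Funct. Anal. Appl.*, vol. 27, 1993.

[18] R. L. Cummins, "Hamilton circuits in tree graphs," *IEEE Trans. Circuit Theory*, vol. 13, 1966.

[19] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, vol. 1, 1969.
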